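# Unbiased Smoothing from a Simulator: a Transfer Principle and an Exponential Lower Bound for Independent Particle Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unbiased estimators of the likelihood and of smoothing expectations in continuous state-space models whose dynamics are accessed only through a simulator. The observation densities are assumed bounded above and away from zero.

Our first result is a transfer principle. Suppose that an estimator has finite variance, has a running time with geometric tails, and is unbiased on an arbitrarily small neighbourhood of one Markov model. Then it remains unbiased under small perturbations of the transitions that depend on the whole past, however quickly the original model forgets.

Our second result concerns estimators built from separate runs of $NT$ simulations, such as independent Particle Filters (PF) with $N$ particles and $T$ observations. Near any strongly mixing model with informative observations, every unbiased way of combining runs needs $\exp(cT/N)$ of them to control the relative variance. This holds for the likelihood and for non-degenerate functions of the first half of the trajectory. For the likelihood, the exponent is asymptotically exact when $1\ll N\ll T$. If a small bias is allowed, polynomially many of the same filters suffice for the likelihood and for smoothing marginals.

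## 1 Introduction

### 1.1 Smoothing from a simulator: problem and earlier work

Let $(X_t)$ be a Markov chain on a Borel set $\mathsf X\subseteq\mathbb R^d$, with initial density $\mu$ and transition density $f$. We use a dummy state $x_0$ with $f(\cdot|x_0):=\mu$. Observations $y_{1:T}$ are fixed. The functions $g_t(x):=g(y_t|x)$ are known, bounded and bounded away from zero.

Write $Q^0$ for the law of $X_{1:T}$ and put $G(x_{1:T}):=\prod_t g_t(x_t)$. The likelihood and the smoothing expectation of a bounded function $h$ are
$$Z:=Q^0(G),\qquad \pi(h):=Q^0(Gh)/Z .$$

Middleton, Deligiannidis, Doucet and Jacob [15] estimate $\pi(h)$ without bias by coupling two Particle Independent Metropolis–Hastings (PIMH) chains [1]. Their estimator uses independent runs of an ordinary PF and never evaluates $f$. To control the likelihood estimates they take $N$ proportional to $T$, in line with [2, 3], so each run costs order $T^2$.

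This is a high cost for a model that forgets its past in a few steps. One might hope to run many small filters on different machines and to combine their particles locally in time. We show that this can be done accurately, but that doing it without bias has an exponential cost.

* **Transfer (Theorem 3).** Under finite variance and geometric tails, unbiasedness near one Markov model forces unbiasedness for nearby path-dependent models.
* **Lower bound (Theorem 6).** For unbiased estimators made of separate runs of at most $n$ simulations, the local worst case of variance times number of runs is at least a multiple of $e^{\sigma^2}-1$, with $\sigma^2$ explicit. Under Assumptions 1 and 2 and for $n\ge T$, $\sigma^2$ has order $T^2/n$ for the likelihood and for functions of the first half of the path.
* **Upper bounds (Propositions 7 and 8).** Under the same assumptions, coupled PIMH attains this order of exponent. For the likelihood, the constant in the exponent is optimal when $T\ll n\ll T^2$. For the likelihood and for marginals, a slightly biased combination needs only polynomially many runs.

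More access to $f$ gives cheaper methods. With an evaluable density and strong mixing, unbiased smoothing costs $O(T\log T)$ [13], and independently simulated pieces of trajectory can be joined [4]. Stable smoothers also exist when transitions can be coupled [6]. We assume neither kind of access.

Particular schemes with limited interaction are analysed in [5, 21, 23], and coupled independent Metropolis–Hastings in [7]. Completion times of biased and unbiased estimators are compared in [22]. A lower bound of order $\log T/\log\log T$ particles for myopic samplers on worst-case instances is proved in [9]. Our bound is of a different kind: it holds around each given model, for arbitrary runs and arbitrary ways of combining them.

The proofs borrow two ideas. Rapidly oscillating random perturbations are a classical tool for semiparametric lower bounds [19]. The link between geometric tails and analyticity comes from Bernoulli factories [16]. The gap between efficiency bounds with and without the Markov property is also familiar in off-policy evaluation [12].

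### 1.2 Particle methods

Define
$$\beta_{s,t}(x):=\mathbb E\Big[\prod_{j=s+1}^t g_j(X_j)\,\Big|\,X_s=x\Big],\qquad r_t(x,x'):=\frac{g_t(x')\beta_{t,T}(x')}{\beta_{t-1,T}(x)} .$$
Under $\pi$, the path is a Markov chain with transition densities $r_t(x,x')f(x'|x)$. Let $B:=\max_t\sup r_t$, and let $v_t(x)$ be the standard deviation of $r_t(x,\cdot)$ under $f(\cdot|x)$. Our bounds are expressed through
$$\mathcal L_s:=\inf_x\sum_{t=s+1}^T\mathbb E_\pi[v_t(X_{t-1})\mid X_s=x],$$
where $x=x_0$ if $s=0$.

Theorems 3 and 6 need no mixing condition. We use the following assumptions for rates and upper bounds.

**Assumption 1.** There is $M<\infty$ such that $f(\cdot|x)\le Mf(\cdot|x')$ and $g_t(x)\le Mg_t(x')$ for all $x,x'\in\mathsf X$ and all $t$.

**Assumption 2.** There are $x_*\in\mathsf X$ and $c_0>0$ such that each $\log g_t$ has standard deviation at least $c_0$ under $f(\cdot|x_*)$.

Constants $c,C>0$ depend only on $M$ and $c_0$. Assumption 1 gives $\beta_{s,t}(x)\le M\beta_{s,t}(x')$ and $B\le M^2$. The transitions of the chain conditioned on any stretch of data are then comparable within a factor $M^2$. They therefore contract total variation by $\varrho:=1-M^{-2}$. Appendix A.4 shows that the two assumptions together give
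$$\mathcal L_s\ge c\,(T-s-1). \tag{1}$$

Consider the bootstrap PF with $N$ particles and multinomial resampling. Let $\pi^N_t$ be its weighted particle measure at time $t$, and let $\hat Z_{s,t}$ be the product of its average weights at times $s+1,\dots,t$. The process $\hat Z_{s,j}\,\pi_j^N(\beta_{j,t})$, $s\le j\le t$, is a martingale. Under Assumption 1, each of its successive ratios averages $N$ conditionally independent variables that have mean one and are at most $M^2$. This yields the standard estimate (compare [3])
$$\mathbb E[\hat Z_{s,t}^2]\le M^2e^{M^2(t-s)/N}\,\mathbb E[\hat Z_{s,t}]^2. \tag{2}$$

### 1.3 Simulation-based estimators

Both targets have the form $\Phi(Q)=Q(\varphi_1)/Q(\varphi_2)$, with $(\varphi_1,\varphi_2)$ equal to $(G,1)$ or $(Gh,G)$.

A *call* returns a fresh draw from the initial law, or from the transition law at any state chosen by the user. An *estimator* is a measurable randomised procedure that makes calls adaptively, stops after $K$ calls and returns $H$. It has no control over the simulator's random numbers. Its own randomness, together with the arguments and results of its calls, forms the *transcript*.

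Fix a reference model $(\mu,f)$, to which $\mathbb P$ and $\mathbb E$ refer by default. For $0<\eta\le1/2$, let $\mathcal N_\eta$ be the set of time-homogeneous Markov models $(\mu',f')$ with
$$|\mu'-\mu|\le\eta\mu,\qquad |f'-f|\le\eta f .$$
An estimator is *locally unbiased* if, for some $\eta$ and every model in $\mathcal N_\eta$, it stops almost surely and its mean is that model's value of $\Phi$. The estimator may be designed with full knowledge of the reference model, and $\eta$ may depend on $T$ in any way. If the reference model satisfies Assumption 1, then so does all of $\mathcal N_\eta$, with constant $3M$.

An estimator is made of *separate runs of size $n$* if its calls are divided into $R$ consecutive runs with two properties:

* each run makes at most $n$ calls;
* no call is made at a state returned in an earlier run.

Each run may depend on everything seen before, as may the decisions to end a run and to stop. The output may use the whole transcript. Independent PFs on parallel machines fit this definition with $n=NT$, and so does coupled PIMH. We set
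$$\bar V:=\sup_{\mathcal N_\eta}\mathbb V[H],\qquad \bar R:=\sup_{\mathcal N_\eta}\mathbb E[R].$$

## 2 Methodology

### 2.1 The transfer principle

Almost surely, each returned state differs from every state seen before, so the transcript defines a genealogy. A draw $x_1$ from the initial law is a *root* and has lineage $x_1$. A call at a state with lineage $x_{1:t-1}$ returns a state $x_t$ with lineage $x_{1:t}$. A root and its descendants form a *family*. States invented by the user, and their descendants, have no lineage.

A *tilt* is a sequence of bounded measurable functions $u_t:\mathsf X^t\to[-1,\infty)$, $1\le t\le T$, such that
$$\int u_t(x_{1:t})f(x_t|x_{t-1})\,\mathrm dx_t=0 .$$
Put $\|u\|:=\max_t\sup|u_t|$ and $\mathrm dQ^u:=\prod_t(1+u_t)\,\mathrm dQ^0$. The law $Q^u$ need not be Markov and need not forget its past.

The *tilted simulator* uses the density $(1+u_t)f$ whenever it creates a lineage of length $t\le T$, and is otherwise unchanged. Its likelihood ratio $\Lambda^u$ is the product of the factors $1+u_t$ over those calls. The same formulas define $Q^{\theta u}$ and $\Lambda^{\theta u}$ for complex $\theta$.

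**Theorem 3.** *Let $H$ be locally unbiased. Suppose that, under the reference model, $\mathbb E[H^2]<\infty$ and $\mathbb P[K>k]\le C_0e^{-\kappa k}$ for all $k$, with $C_0<\infty$ and $\kappa\in(0,1]$. Let $u$ be a tilt with $\|u\|^2\le\kappa/12$. Then, on the tilted simulator, the estimator stops almost surely and has mean $\Phi(Q^u)$. Moreover,*
$$Q^{\theta u}(\varphi_2)\,\mathbb E[H\Lambda^{\theta u}]=Q^{\theta u}(\varphi_1)\qquad\text{for all complex }|\theta|\le1. \tag{3}$$
*If $K$ is bounded, these conclusions hold for every tilt.*

The admissible size of $u$ depends on neither $\eta$ nor the mixing rate. In particular, a locally unbiased, finite-variance likelihood estimator with a fixed budget is unbiased for all the models $Q^u$. The proof is in Appendix A.2.

### 2.2 Hidden colours

The common ingredient of our proofs is that a continuous state can carry information which the estimator cannot read.

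Let $\mathsf C$ be a finite set of colours and $\nu$ a positive probability vector on it. A *coloured model* moves from $(x,c)$ to $(x',c')$ with density
$$f(x'|x)\,\nu(c')\,q(x,c,x',c').$$
The dummy state $x_0$ has a fixed colour of its own. The corresponding simulator reveals states and hides colours. Every state keeps its colour, and a state invented by the user receives an independent colour from $\nu$. Let $\bar Q$ be the law of the visible path $X_{1:T}$.

**Lemma 4.** *Let $H$ be unbiased on $\mathcal N_\eta$, with $\sup_{\mathcal N_\eta}\mathbb E[|H|^{3/2}+K]<\infty$. On any coloured model with $|q-1|\le\eta/3$, the estimator stops almost surely, has mean $\Phi(\bar Q)$ and has variance at most $\bar V$. If it is made of runs, their expected number is at most $\bar R$.*

The proof, in Appendix A.1, colours the cells of a fine partition of $\mathsf X$ at random. Since $q$ is close to one, colours are forgotten very quickly. However, unbiasedness is an exact identity, and we will extrapolate it to colours that are never forgotten.

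### 2.3 An information inequality for separate runs

Call a tilt *simple* if, for some finite partition of $\mathsf X$, each $u_t$ depends on $x_{1:t-2}$ only through the cells containing these states. For a family $i$, let $\Lambda_i^u$ be the product of the factors $1+u_t$ over its members. Define
$$J(u):=\sup\ \mathbb E\Big[\Big(\sum_i(\Lambda^u_i-1)\Big)^2\Big].$$
The sum is over the families of one run, and the supremum is over the strategies that a run of the estimator may follow. Let $\psi:=G-Z$ for the likelihood, and $\psi:=G\,(h-\pi(h))/Z$ for smoothing.

**Proposition 5.** *Let $H$ be unbiased on $\mathcal N_\eta$ and made of separate runs of size $n$, with $\bar V,\bar R<\infty$. Then, for every simple tilt $u$,*
$$Q^u(\psi)^2\le\bar V\bar R\,J(u).$$

This is the Cramér–Rao bound that would apply if a small fraction of the families followed $Q^u$. It holds although $Q^u$ may lie far from $\mathcal N_\eta$, and it needs no tail condition on $R$. The proof is in Appendix A.3.

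## 3 Analysis

### 3.1 An exponential lower bound

For the likelihood, set $s:=0$ and $\Delta:=Z$. For a function $h$ of $x_{1:s}$ with $1\le s<T$, set $\Delta:=\frac12\pi(|h-\pi(h)|)$.

**Theorem 6.** *Let $H$ be unbiased on $\mathcal N_\eta$ for one of these targets. Suppose that it is made of separate runs of size $n$, with $\bar V,\bar R<\infty$. Then*
$$\bar V\bar R\ \ge\ \frac{\Delta^2}{8}\big(e^{\sigma^2}-1\big),\qquad \sigma^2:=\frac{\mathcal L_s^2}{n+6BT}. \tag{4}$$

*Proof.* We may assume $\mathcal L_s>0$. Put $\lambda:=\mathcal L_s/(n+6BT)$. Let $A:=\{h>\pi(h)\}$ for smoothing, and let $A$ be the sure event for the likelihood. Take $u_t:=0$ for $t\le s$ and
$$u_t:=\mathbf 1_A\,\lambda\,\frac{r_t(x_{t-1},x_t)-1}{\max\{v_t(x_{t-1}),\,2B\lambda\}},\qquad t>s .$$
Then $|u_t|\le1/2$, and $u_t$ has conditional variance at most $\lambda^2$ under $f$.

*Effect on the target.* On $A$, and given $X_{1:t-1}$, we have $\mathbb E_\pi[u_t]\ge\lambda(v_t-2B\lambda)$ and $\mathbb E_\pi[u_t^2]\le B\lambda^2$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, Jensen's inequality gives, on $A$,
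$$\mathbb E_\pi\Big[\prod_t(1+u_t)\,\Big|\,X_{1:s}\Big]\ge e^a,\qquad a:=\lambda\mathcal L_s-3B\lambda^2T .$$
Hence $Q^u(\psi)\ge\Delta(e^a-1)$.

*Information in one run.* After $k$ calls, put
$$S_k:=\sum_i(\Lambda_i^u-1),\qquad U_k:=\sum_i(\Lambda_i^u-1)^2 .$$
A call changes at most one $\Lambda_i^u$, by a centred increment with conditional variance at most $\lambda^2(\Lambda_i^u)^2\le\lambda^2(1+\sqrt{U_k})^2$. Therefore $j_k:=\mathbb E[S_k^2]=\mathbb E[U_k]$ satisfies
$$j_{k+1}\le j_k+\lambda^2(1+\sqrt{j_k})^2 .$$
The function $\Gamma(j):=\int_0^j(1+\sqrt z)^{-2}\mathrm dz$ is increasing and concave, so $\Gamma(j_n)\le b:=\lambda^2n$.

The difference $\Gamma(j)-\log(1+j/8)$ starts at zero, increases, and then decreases to $\log8-2>0$. It is thus nonnegative, and $J(u)\le8(e^b-1)$.

*Conclusion.* If $A$ is a finite union of rectangles, the tilt is simple and Proposition 5 applies. A general $A$ can be approximated by such sets in $Q^0$-measure. Along the approximation, $Q^u(\psi)$ converges and the bound on $J$ is unchanged. Hence
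$$\bar V\bar R\ge\frac{\Delta^2(e^a-1)^2}{8(e^b-1)} .$$
Finally, $2a=\sigma^2+b$ and $z\mapsto\log(e^z-1)$ is concave, so $(e^a-1)^2\ge(e^{\sigma^2}-1)(e^b-1)$. ∎

Under Assumptions 1 and 2, with $n=NT$, $s\le T/2$ and $T\ge4$, inequality (1) gives $\sigma^2\ge cT/N$. The bound can also be read as a limit on parallel computation. If $R$ machines perform one run each and $\bar V\le\Delta^2$, then each machine needs a budget
$$n\ge\frac{\mathcal L_s^2}{\log(1+8R)}-6BT .$$

The suprema in (4) can often be dropped. Transcript densities of models in $\mathcal N_\eta$, relative to the reference model, differ from one by at most $(1+\eta)^K-1$. So if $R$ has geometric tails and $\mathbb E[H^4]<\infty$, letting $\eta\to0$ gives (4) for $\mathbb V[H]\,\mathbb E[R]$ at the reference model itself.

### 3.2 Sharpness

The following scheme keeps one path and selects each step from several candidates. It combines nested sampling of the next state [17] with the optimal twist [10].

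> **Algorithm 1: Single-path twisted filter**
>
> For $t=1,\dots,T$:
> 1. Choose $N_t\ge1$ as a function of $X_{1:t-1}$, and simulate $N_t$ transitions $\xi^k$ from $X_{t-1}$.
> 2. Let $\bar r_t$ be the average of the values $r_t(X_{t-1},\xi^k)$.
> 3. Set $X_t=\xi^k$ with probability proportional to $r_t(X_{t-1},\xi^k)$.
>
> Return $W:=Z\prod_t\bar r_t$.

Here $Z$ and $r_t$ belong to the reference model and act as tuning parameters. Because $Z\prod_tr_t=G$, the output is unbiased for the likelihood of any model that drives the simulator.

**Proposition 7.** *Suppose that Assumption 1 holds, and let $n=NT$.*

*(a) For $|h|\le1$, the coupled PIMH estimator $H_{0:0}$ of [15] with $N$ bootstrap particles satisfies $\bar V\bar R\le Ce^{CT/N}$.*

*(b) If $N\ge C$, Algorithm 1 can be run with at most $n$ calls so that*
$$\mathbb V[W]/Z^2\le\exp\big(\mathcal L_0^2/n+CTN^{-4/3}\big).$$

The proof is in Appendix A.5. Suppose that Assumptions 1 and 2 hold with fixed constants, and let $N\to\infty$ and $T/N\to\infty$. Part (b) and Theorem 6 then give, for the likelihood,
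$$\log\ \inf\frac{\bar V\bar R}{Z^2}\ \sim\ \frac{\mathcal L_0^2}{NT}.$$
The infimum is over all $\eta$ and all estimators unbiased on $\mathcal N_\eta$ that are made of separate runs of size $NT$.

### 3.3 Combining filters with a small bias

We now combine $R$ independent bootstrap PFs, using only the weights in a short window. This device is used in diffusion Monte Carlo [11, 20] and is related to fixed-lag smoothing [18]. We include the analysis to show that unbiasedness is the cause of (4).

Let a bar denote the average over filters. Fix $\ell\ge1$, and put $t_j:=\min(j\ell,T)$ and $t_{-1}:=0$. For a function $h$ of $x_s$, put $s_-:=\max(s-\ell,0)$ and $s_+:=\min(s+\ell,T)$. Define
$$\tilde Z:=\prod_{j=1}^{\lceil T/\ell\rceil}\frac{\overline{\hat Z_{t_{j-2},t_j}}}{\overline{\hat Z_{t_{j-2},t_{j-1}}}},\qquad \tilde\pi(h):=\frac{\overline{\hat Z_{s_-,s_+}\,\pi^N_{s_+}(h)}}{\overline{\hat Z_{s_-,s_+}}},$$
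where $h$ is evaluated along the ancestral paths.

**Proposition 8.** *Suppose that Assumption 1 holds. Let $N\ge1$, $0<\varepsilon<1/2$ and $|h|\le1$. With a suitable $\ell$ in each case:*

*(a) if $R\ge C(T/\varepsilon)^{2+C/N}$, then $|\log(\tilde Z/Z)|\le\varepsilon$ with probability at least $0.9$;*

*(b) if $R\ge C\varepsilon^{-2-C/N}$, then $\tilde\pi(h)$ has mean squared error at most $\varepsilon^2$.*

The proof is in Appendix A.6. The bounds are uniform over $\mathcal N_\eta$. For fixed $N$, they are polynomial in $T$ where (4) is exponential.

### 3.4 Tails of the running time

Unbiased coupling estimators are usually analysed under a geometric tail condition on the meeting time [14, 15]. Theorem 3 limits the possible rate, whether or not the estimator is made of separate runs.

**Proposition 9.** *Suppose that Assumptions 1 and 2 hold. Let $h=\mathbf 1_A$, where $A$ depends on $x_{1:s}$, $s\le T-2$ and $p:=\pi(A)\in[1/4,3/4]$. Any estimator of $\pi(h)$ that satisfies the hypotheses of Theorem 3 has $\kappa\le C/(T-s)^2$.*

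*Proof.* By Appendix A.4, there are $T'\ge\lfloor(T-s)/2\rfloor$ times $t>s$ with $\inf v_t\ge c$. At these times take $u_t:=b\mathbf 1_A(r_t-1)/v_t^2$, and take $u_t:=0$ otherwise. Here $b$ is a small constant times $\sqrt\kappa$, chosen so that $\|u\|^2\le\kappa/12$.

On $A$, each nonzero $u_t$ has conditional mean $b$ under $\pi$. Thus (3) becomes
$$\big\{1-p+p(1+\theta b)^{T'}\big\}\,\mathbb E[H\Lambda^{\theta u}]=p(1+\theta b)^{T'},\qquad|\theta|\le1 .$$
If the first factor vanished, the right side would equal $p-1\neq0$. So that factor has no zero in the unit disc. It does have a complex zero with $|\theta b|\le C/T'$. Hence $b\le C/T'$. ∎

## 4 Examples

### 4.1 Independent states

Let $f(\cdot|x)=\mu$, and suppose that each $g_t$ has coefficient of variation $v$ under $\mu$. Then $\mathcal L_0=Tv$.

Given $R$ filters, one could pool all $RN$ particles at each time and multiply the $T$ average weights. At this model the result is unbiased, with relative variance $(1+v^2/(RN))^T-1$. Yet an estimator that stays unbiased under arbitrarily weak dependence must satisfy
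$$\frac{\bar V}{Z^2}\ge\frac1{8R}\Big\{\exp\Big(\frac{Tv^2}{N+6B}\Big)-1\Big\}.$$
The plain average of the $R$ likelihood estimates has relative variance $\{(1+v^2/N)^T-1\}/R$. For large $N$, its exponent is therefore the best possible.

### 4.2 Simulators that return whole trajectories

Suppose that each run is a single trajectory $X_{1:T}$. Let $\phi$ be a function of the cells visited in some finite partition, with $Q^0(\phi)=0$ and $|\phi|\le1/2$. Then $(1+\phi)Q^0=Q^u$ for a simple tilt $u$, and $J(u)=Q^0(\phi^2)$. Letting multiples of $\phi$ approach $\psi$ in $L^2(Q^0)$, Proposition 5 yields
$$\bar V\bar R\ge Q^0(\psi^2).$$
The right side is exactly the asymptotic variance of importance sampling from the prior. In this setting, an unbiased estimator gains nothing from knowing that the model is Markov, homogeneous and rapidly mixing.

## 5 Discussion

The factor $e^{\sigma^2}$ is usually derived as a property of the PF [2] and then used to choose $N$ [8, 15]. Theorem 6 shows that a factor of this form constrains every unbiased method built from separate runs of a simulator. Under Assumptions 1 and 2, and for the targets considered here, polynomially many runs can lower the number of particles from order $T$ by at most a logarithmic factor.

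The hypotheses mark the limits of this conclusion.

* Theorem 6 does not cover methods that carry a trajectory from one run to the next, such as the iterated conditional PF.
* No result here covers methods that evaluate $f$ or control the simulator's random numbers.
* The colouring argument needs a continuous state space, and $\mathcal N_\eta$ contains discontinuous densities.
* The lower bound concerns variance. It does not exclude an estimator that is usually accurate and owes its unbiasedness to very rare, very large corrections.

We have identified the exact exponent only for the likelihood, using an estimator tuned to the reference model. For smoothing, the upper and lower exponents agree up to a constant factor.

## A Appendix

All densities of transcripts are taken relative to the reference model.

### A.1 Proof of Lemma 4

Take nested finite partitions of $\mathsf X$ that generate its Borel sets. At stage $j$, colour the cells independently from $\nu$, and let $\chi(x)$ be the colour of $x$. Define a Markov model, including its initial law, by
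$$f^\chi(x'|x):=\frac{f(x'|x)\,q(x,\chi(x),x',\chi(x'))}{z^\chi(x)},$$
where $z^\chi(x)$ is the normalising constant. Both $q$ and $z^\chi$ are within $\eta/3$ of one, so this model lies in $\mathcal N_\eta$.

For fixed $x$ and $c$, the integral $\int f(x'|x)q(x,c,x',\chi(x'))\,\mathrm dx'$ has mean one. Its variance is at most the probability that two independent draws from $f(\cdot|x)$ share a cell, which tends to zero. As $\mathsf C$ is finite, $z^\chi(x)\to1$ in probability.

Fix a transcript of at most $k$ calls in which each returned state is new. For large $j$, its distinct states lie in distinct cells and so have independent colours. By bounded convergence, its density under $f^\chi$, averaged over $\chi$, tends to
$$\sum_{\text{colourings of its states}}\ \prod_{\text{states}}\nu\ \prod_{\text{calls}}q .$$
This is its density under the coloured simulator. Scheffé's lemma gives convergence in total variation for the first $k$ calls. The probability of $\{K>k\}$ is $O(1/k)$ uniformly on $\mathcal N_\eta$. Hence the coloured procedure stops, and the laws of the complete transcripts converge in total variation.

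Apply the same limit to one trajectory and to two independent trajectories. For bounded $\varphi$, the expectation of $\varphi(X_{1:T})$ under $f^\chi$ then has first moment tending to $\bar Q(\varphi)$ and second moment tending to $\bar Q(\varphi)^2$. Since $\varphi_2$ is bounded away from zero, the value of $\Phi$ under $f^\chi$ tends to $\Phi(\bar Q)$ in $L^2$.

Uniform integrability of $H$ now gives the mean. Under the mixtures, $(H-\Phi(\bar Q))^2$ has expectation at most $\bar V+o(1)$, and $R$ has expectation at most $\bar R$. Expectations of nonnegative variables are lower semicontinuous in total variation, which proves the remaining claims. ∎

### A.2 Proof of Theorem 3

**Notation for simple tilts.** Let $\mathsf W$ consist of all words of $1$ to $T$ cells, together with a blank symbol $\bot$. The dummy state carries the empty word $\varnothing$.

If $w$ is a word of length $t-1<T$, let $w\cdot x'$ be $w$ followed by the cell of $x'$. Let $u(w,x,x')$ be the value of $u_t$ when the last two states are $x,x'$ and the earlier states lie in the first $t-2$ cells of $w$. If $w=\bot$ or $w$ has length $T$, set $w\cdot x':=\bot$ and $u(w,x,x'):=0$. In every case $u(w,x,\cdot)$ is centred under $f(\cdot|x)$.

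**Step 1: weak inheritance.** Let $u$ be simple and take $\mathsf C=\mathsf W$. For real $\theta$ and $\rho\in[0,1]$, set
$$q(x,w,x',w'):=\{1+\theta u(w,x,x')\}\Big\{1-\rho+\rho\,\frac{\mathbf 1\{w'=w\cdot x'\}}{\nu(w')}\Big\}.$$
The density of a transcript is
$$\mathsf E^\rho\Big[\prod_{\text{calls}}\{1+\theta u(w,x,x')\}\Big].$$
Here $\mathsf E^\rho$ averages over colours generated along the transcript. Each returned state inherits the colour $w\cdot x'$ with probability $\rho$, and otherwise draws a new colour from $\nu$.

Let $I(\theta,\rho)$ be the reference expectation of $H$ times this density. The expectations $p_i(\theta,\rho):=\bar Q(\varphi_i)$ are polynomials. After reducing $\eta$, Hölder's inequality gives $\mathbb E[(|H|^{3/2}+K)(1+\eta)^K]<\infty$. Lemma 4 therefore applies, and
$$p_2(\theta,\rho)\,I(\theta,\rho)=p_1(\theta,\rho)\quad\text{for all small }|\theta|\text{ and }\rho . \tag{5}$$

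**Step 2: full inheritance.** The coefficient of $\theta^j$ in the density is at most $\binom Kj\|u\|^j$ in absolute value. Since $\mathbb E[|H|(1+\kappa/4)^K]<\infty$, we have a convergent expansion
$$I(\theta,\rho)=\sum_ja_j(\rho)\theta^j\qquad\text{for }|\theta|\,\|u\|\le\kappa/4,\ \rho\in[0,1].$$

After $T+1$ consecutive inheritances, every colour becomes $\bot$. The colour of a state thus depends on at most $T+1$ inheritance decisions. Each term of order $j$ involves at most $j$ colours, so $a_j$ is a polynomial of degree at most $j(T+1)$.

Comparing powers of $\theta$ in (5) gives identities between polynomials in $\rho$. They hold on an interval, so they also hold at $\rho=1$. Hence (5) holds at $\rho=1$ whenever $|\theta|\,\|u\|\le\kappa/4$.

At $\rho=1$, every state with a lineage of length at most $T$ carries its true word, and $p_i(\theta,1)=Q^{\theta u}(\varphi_i)$. Now let $\nu(\bot)\to1$. The states without lineage are all blank with probability tending to one. Dominated convergence gives the identity in (3) for real $\theta$ with $|\theta|\,\|u\|\le\kappa/4$.

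**Step 3: general tilts.** Average $u_t$ over the cells of its first $t-2$ arguments, using the partitions of A.1 and a probability measure equivalent to Lebesgue measure on $\mathsf X$. Use the value zero on null cells. The resulting tilts are simple and bounded by $\|u\|$. By martingale convergence, they tend to $u$ almost everywhere.

Each returned state has a conditional density given the past, so almost surely no lineage falls in the exceptional null set. Dominated convergence extends Step 2 to $u$.

**Step 4: analytic continuation.** A centred complex variable $U$ with $|U|\le b\le1$ satisfies $\mathbb E|1+U|^4\le1+11b^2$. With $b=|\theta|\,\|u\|$, Hölder's inequality gives
$$\mathbb E\big[|H\Lambda^{\theta u}|\,\mathbf 1\{K=k\}\big]\le\mathbb E[H^2]^{1/2}\,(1+11b^2)^{k/4}\,\mathbb P[K\ge k]^{1/4}.$$
If $\|u\|^2\le\kappa/12$, these bounds are summable, uniformly on a disc of radius slightly greater than one. So $\mathbb E[H\Lambda^{\theta u}]$ is holomorphic on that disc, and the identity theorem yields (3).

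The same argument shows that $\mathbb E[\Lambda^{\theta u}]$ is holomorphic. By optional stopping it equals one for small real $\theta$, so $\mathbb E[\Lambda^u]=1$. The tilted procedure therefore stops almost surely, and (3) at $\theta=1$ gives its mean.

If $K$ is bounded, both expectations are polynomials in $\theta$, and no restriction on $\|u\|$ is needed. ∎

### A.3 Proof of Proposition 5

We use the notation of A.2. We may assume $n\ge T$, since increasing $n$ changes neither the estimator nor $J(u)$. Fix $0<\delta\le\eta/3$.

**Step 1: the colours.** Let $\nu$ be uniform on the triples
$$(l,w,j)\in\{1,\dots,n\}\times\mathsf W\times\{0,\dots,n\}.$$
For each level $l$ we will choose distinct positive numbers $z_{l,0},\dots,z_{l,n}$. Let $\omega_{l,j}$ be the Lagrange weights for which
$$p(1)=\sum_j\omega_{l,j}\,p(z_{l,j})$$
for every polynomial $p$ of degree at most $n$. Let $m_{l,w}$ be the signed measure giving mass $\omega_{l,j}$ to $(l,w,j)$. Its total mass is one.

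At level $n$, set $q:=1$. For $l<n$, set
$$q(x,(l,w,j),x',c'):=1-z_{l,j}+z_{l,j}\{1+u(w,x,x')\}\frac{m_{l+1,w\cdot x'}(c')}{\nu(c')} .$$
This kernel has total mass one. Choose the nodes in the order $l=n,n-1,\dots,1$, taking those at each level small enough that $|q-1|\le\delta$.

**Step 2: an interpolation identity.** Let $\mathfrak t$ be a finite tree of states with top vertex $x$, and let $\mathfrak t_{x'}$ be the subtree at a child $x'$. Define recursively, with products over the children,
$$D_c(\mathfrak t):=\prod_{x'}\sum_{c'}\nu(c')\,q(x,c,x',c')\,D_{c'}(\mathfrak t_{x'}),$$
$$\Lambda_w(\mathfrak t):=\prod_{x'}\{1+u(w,x,x')\}\,\Lambda_{w\cdot x'}(\mathfrak t_{x'}).$$
Thus $D_c$ is the density of the tree when its top vertex has colour $c$, and $\Lambda_\bot=1$. We claim that
$$\sum_cm_{l,w}(c)\,D_c(\mathfrak t)=\Lambda_w(\mathfrak t) \tag{6}$$
whenever $\mathfrak t$ has height at most $n-l$ and each vertex has at most $n$ children.

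For height zero, both sides equal one. Otherwise $D_{(l,w,j)}(\mathfrak t)=p(z_{l,j})$, where
$$p(z):=\prod_{x'}\sum_{c'}\big[(1-z)\nu(c')+z\{1+u(w,x,x')\}\,m_{l+1,w\cdot x'}(c')\big]D_{c'}(\mathfrak t_{x'}).$$
This polynomial has degree at most $n$, so the left side of (6) is $p(1)$. By induction on the height, $p(1)=\Lambda_w(\mathfrak t)$.

**Step 3: a one-parameter family.** For the roots, set
$$q_\epsilon(x',c'):=1+\epsilon\,\frac{\{1+u_1(x')\}\,m_{1,\varnothing\cdot x'}(c')-m_{1,\bot}(c')}{\nu(c')} .$$
This is normalised, and it is within $\delta$ of one for small $\epsilon$. By (6), family $i$ contributes the factor
$$\bar D_i+\epsilon(\Lambda_i^u-1),\qquad \bar D_i:=\sum_c\nu(c)D_c(\mathfrak t_i),$$
to the density of the transcript. This factor lies in $[(1-\delta)^n,(1+\delta)^n]$. The calls without lineage contribute a factor that does not depend on $\epsilon$.

Applying the same formula to a single trajectory shows that the visible path law is
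$$\bar Q_\epsilon=\bar Q_0+\epsilon(Q^u-Q^0). \tag{7}$$

**Step 4: the score.** Every family lies within one run. Given the earlier runs, the score of a run is therefore
$$\sum_i\frac{\Lambda_i^u-1}{\bar D_i+\epsilon(\Lambda_i^u-1)},$$
and it has conditional mean zero. The sum has at most $n$ terms, and $\Lambda_i^u\le(1+\|u\|)^n$. The conditional density of the run is at most $(1+\delta)^n$. So the conditional second moment of the score is at most $J(u)+O(\delta)$, with a constant depending only on $n$ and $\|u\|$.

By Lemma 4, the first $k$ runs have Fisher information at most $\bar R\{J(u)+O(\delta)\}$. Put
$$H_k:=(H-\Phi(\bar Q_0))\,\mathbf 1\{R\le k,\ |H|\le k\}.$$
Its mean is a polynomial in $\epsilon$. The Cauchy–Schwarz inequality and Lemma 4 give
$$\Big|\frac{\mathrm d}{\mathrm d\epsilon}\mathbb E_\epsilon[H_k]\Big|^2\le\big\{\bar V+(\Phi(\bar Q_\epsilon)-\Phi(\bar Q_0))^2\big\}\,\bar R\,\{J(u)+O(\delta)\}.$$
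Take square roots, integrate over $[0,\epsilon]$ and let $k\to\infty$. Since $H$ is unbiased in each coloured model, dividing by $\epsilon$ and letting $\epsilon\to0$ gives
$$\Big|\frac{\mathrm d}{\mathrm d\epsilon}\Phi(\bar Q_\epsilon)\Big|_{\epsilon=0}\Big|^2\le\bar V\bar R\,\{J(u)+O(\delta)\}.$$
As $\delta\to0$, $\bar Q_0$ tends to $Q^0$ in total variation. By (7), the derivative then tends to $(Q^u-Q^0)(\psi)=Q^u(\psi)$. ∎

### A.4 Proof of inequality (1)

Let $d_t$ be the standard deviation of $\log(g_t\beta_{t,T})$ under $f(\cdot|x_*)$. Variances under the different laws $f(\cdot|x)$ agree within a factor $M$, and $g_t\beta_{t,T}$ varies by at most a factor $M^2$. Hence $c\,d_t\le v_t(x)\le C\,d_t$ for all $x$ and all $t\ge2$.

Next,
$$\Big|\frac{\beta_{t,T}(x)}{\beta_{t,T}(x_*)}-1\Big|=\Big|\int\{r_{t+1}(x_*,x')-1\}f(x'|x)\,\mathrm dx'\Big|\le Mv_{t+1}(x_*).$$
So $\log\beta_{t,T}$ has standard deviation at most $Cd_{t+1}$. Assumption 2 now gives $c_0\le d_t+Cd_{t+1}$. Of any two consecutive times in $\{2,\dots,T\}$, at least one therefore satisfies $\inf v_t\ge c$, and (1) follows. For $s=0$, the pair $\{1,2\}$ is unavailable, but the pairs in $\{2,\dots,T\}$ give (1) for $T\ge3$; we use (1) with $s=0$ only in that range. ∎

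### A.5 Proof of Proposition 7

**(a)** Work under any model in $\mathcal N_\eta$, and let $Y$ be the PF likelihood estimate divided by its mean. We use the following facts from [15]. The estimator $H_{0:0}$ is unbiased, uses at most $\tau+1$ filters and satisfies $|H_{0:0}|\le2\tau$. Given that the first filter has $Y=z$, the meeting time $\tau$ is geometric with parameter $\alpha(z):=\mathbb E[\min(1,Y/z)]$.

Jensen's inequality under the size-biased law gives
$$\mathbb E[\min(1,Y)]\ge\mathbb E\Big[\frac Y{1+Y}\Big]\ge\frac1{1+\mathbb E[Y^2]} .$$
Since $\alpha(z)\ge\mathbb E[\min(1,Y)]/\max(1,z)$, we obtain
$$\mathbb E[\tau^2]\le2\,\mathbb E[\alpha(Y)^{-2}]\le2(1+\mathbb E[Y^2])^3 .$$
The result follows from (2).

**(b)** Under $\pi$, a sum $S=\sum_t\phi_t(X_{t-1},X_t)$ with $|\phi_t|\le b$ has Doob martingale increments bounded by $Cb$, by the contraction in Section 1.2. Hoeffding's lemma then gives
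$$\mathbb E_\pi\big[e^{S-\mathbb E_\pi S}\big]\le e^{Cb^2T}. \tag{8}$$

In one step of Algorithm 1 from $x$, we have
$$\mathbb E[\bar r_t^2\,\phi(X_t)]=\int\phi\,\Big(1+\frac{r_t-1}{N_t}\Big)r_t\,f(x'|x)\,\mathrm dx' .$$
Iterating this identity gives
$$\frac{\mathbb E[W^2]}{Z^2}=\mathbb E_\pi\prod_t\Big(1+\frac{r_t-1}{N_t}\Big)\le\mathbb E_\pi\exp\Big(\sum_t\frac{r_t-1}{N_t}\Big). \tag{9}$$

Let $\gamma:=C_1N^{-1/3}$, with $N$ large enough that $\gamma\le1/4$ and $\gamma N\ge2$. Put
$$N_t^*(x):=\lfloor\gamma N\rfloor+\Big\lfloor\frac{(1-\gamma)\,n\,v_t(x)}{\mathcal L_0+\gamma T}\Big\rfloor .$$
Use $N_t=N_t^*(X_{t-1})$ while $\sum_{j\le t}v_j(X_{j-1})\le\mathcal L_0+\gamma T$, and use $N_t=\lfloor\gamma N\rfloor$ afterwards. The total number of calls is at most $n$.

By (8), the threshold is crossed with $\pi$-probability at most $e^{-c\gamma^2T}$. The exponential in (9) never exceeds $e^{2BT/(\gamma N)}$. For large $C_1$, this event thus contributes at most one to (9).

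Off this event, $N_t=N_t^*$ at all times. Under $\pi$, the conditional mean of $r_t-1$ is $v_t^2$, so
$$\mathbb E_\pi\sum_t\frac{r_t-1}{N_t^*}\le\frac{\mathcal L_0(\mathcal L_0+\gamma T)}{(1-\gamma)n}\le\frac{\mathcal L_0^2}{n}+\frac{C\gamma T}{N}.$$
Applying (8) adds $CT/(\gamma N)^2$ to the exponent. Both error terms are $O(TN^{-4/3})$. Subtracting one from (9) gives the variance bound. ∎

### A.6 Proof of Proposition 8

**(a)** Replace each average in the $j$th factor of $\tilde Z$ by its expectation, and condition on the particles at time $t_{j-2}$. The resulting ratio is the integral of $\beta_{t_{j-1},t_j}$ against the exact filter at time $t_{j-1}$, started at time $t_{j-2}$ from the mean particle measure.

For $j\le2$, this is the true filter. For $j>2$, it is within $\varrho^\ell$ of the true filter in total variation. The logarithm of the ratio therefore differs from $\log p(y_{t_{j-1}+1:t_j}|y_{1:t_{j-1}})$ by at most $M\varrho^\ell$. With $\ell=\lceil M^2\log(2TM/\varepsilon)\rceil$, these errors sum to at most $\varepsilon/2$.

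There are at most $2T$ averages. By (2), each has relative $L^2$ error at most $Me^{M^2\ell/N}/\sqrt R$. By Markov's inequality, with probability at least $0.9$ their absolute relative errors sum to at most $20TMe^{M^2\ell/N}/\sqrt R$. For the stated $R$, this is at most $\varepsilon/4$, and it changes $\log\tilde Z$ by at most $\varepsilon/2$.

**(b)** The ratio of expectations is a smoothing expectation given $y_{s_-+1:s_+}$, with a possibly incorrect law at time $s_-$. By contraction, correcting that law changes the expectation by at most $2\varrho^\ell$.

Adding the observations after $s_+$ reweights the law of $X_s$ by $\beta_{s,T}/\beta_{s,s_+}$. This function is the conditional mean of $\beta_{s_+,T}(X_{s_+})$ given $X_s$ and $y_{1:s_+}$, so its relative oscillation is at most $M\varrho^\ell$. The ratio of expectations is thus within $C\varrho^\ell$ of $\pi(h)$.

Since $|\tilde\pi(h)|\le1$, inequality (2) bounds the $L^2$ distance between $\tilde\pi(h)$ and that ratio by $2Me^{M^2\ell/N}/\sqrt R$. Taking $\ell=\lceil C\log(1/\varepsilon)\rceil$ completes the proof. ∎
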